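# The quartic Potts matrix model: a continuum of saddle points for Q > 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the large $N$ saddle points, defined as global minima of the planar action, of the convergent $Q$-states dilute Potts matrix model with even quartic potentials, for every real $Q>0$. The saddle point is unique except possibly at zero dilution, on one explicit line of couplings where the potential is a double well. For $Q\le 3$ it is unique on this line too, and the line contains a critical point whose exponent we compute, with a logarithm at $Q=3$. For every $Q>3$, a non-empty open part of the line carries a continuum of saddle points and a first order transition.

## 1. Introduction

The dilute Potts model on random surfaces is described in [1] by the integral over $N\times N$ hermitean matrices
$$
Z_Q=\int dA\,e^{-N\operatorname{tr}U(A)}\,\Xi(A)^Q,\qquad \Xi(A)=\int dB\,e^{N\operatorname{tr}[AB-V(B)]}. \tag{1.1}
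$$
The solution in [1] starts from the claim that the eigenvalue integral, kept in its permutation invariant form, has a well-defined saddle point. For cubic potentials this leads to critical points up to $Q=4$, where logarithms appear. For $Q=1$ it is also remarked that quartic vertices could be treated similarly.

We determine how far this picture extends to the quartic potentials
$$
U(a)=\frac\gamma2a^2+\frac\alpha4a^4,\qquad V(b)=\frac t2b^2+\frac14b^4 .
$$
Here $Q>0$ and $t$ are real, and either $\alpha>0$ and $\gamma\in\mathbb R$, or $\alpha=0$ and $\gamma>0$. The integral then converges. The parameter $\alpha$ is the dilution. At $\alpha=0$ and integer $Q$, integration over $A$ gives the Potts matrix model of [2], with interaction $\frac1{2\gamma}\operatorname{tr}(\sum_qB_q)^2$.

Let $F(\mu)$ be the limit of $N^{-2}\log\Xi(A)$ when the spectral measure of $A$ tends to $\mu$. Set $\Sigma(\mu)=\iint\log|a-a'|\,d\mu\,d\mu$. By a *saddle point* we mean a global minimum of
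$$
S(\mu)=\int U\,d\mu-\Sigma(\mu)-QF(\mu)
$$
among all probability measures with finite second moment. No symmetry or cut structure is assumed.

**Theorem.**

*(i) Every saddle point is even. It is unique if $\alpha>0$, or if $\gamma+Qt\neq0$, or if $Q\le3$.*

*(ii) Let $Q\le3$, $\alpha=0$ and $t=-\gamma/Q$. For some $\gamma\in(0,\sqrt3\,Q]$, the density of the saddle point is asymptotic, as $a\to0$, to a positive multiple of*
$$
|a|^\delta\quad\text{if } Q=1-2\cos\pi\delta,\ \ \tfrac13<\delta<1;\qquad\qquad |a|\log\frac1{|a|}\quad\text{if }Q=3 .
$$

*(iii) Let $Q>3$, $\alpha=0$ and $t=-\gamma/Q$. The set of $\gamma>0$ at which the saddle point is not unique is open and non-empty, and it contains $[\sqrt3\,Q,\infty)$ if $Q>4$. At each of its points the saddle points are the images of one of them under $a^2\mapsto a^2+\epsilon$, $0\le\epsilon\le\ell$, for some $\ell>0$. The planar free energy is not differentiable there with respect to $\gamma$ at fixed $t$.*

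Thus a continuous family of saddle points, the difficulty which the method of [1] was designed to remove, is really present in the quartic four-states model.

Uniqueness was proved for $Q=1,2$ by Guionnet [3], who left larger $Q$ open because her convexity argument no longer applies. It is also known under convexity or low temperature assumptions [4]. For $Q=1$ the model is governed by a vector equilibrium problem [5], whose three measures correspond to our functions $f_0,f_1,f_2$. In that case the line $\gamma+t=0$ and the exponent $1/2$ appear in [6]. The closest precedent for (iii) is the simplicial chiral model, a unitary analogue in which a non-rigorous saddle point analysis finds a first order transition for more than four matrices [7].

Our main tool is that $F$ is concave under displacements, in the sense of [8], of the *squared* eigenvalues. We derive this from the duality of characteristic polynomials [9].

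Section 2 deals with the integral over $B$, and section 3 with the properties of saddle points common to all $Q$. The cases $Q\le3$ and $Q>3$ are completed in sections 4 and 5.

## 2. The external field problem

We normalize $dB$ by $\int dB\,e^{-N\operatorname{tr}B^2/2}=1$, and use three published results.

* If the spectral measures of $A$ and $B$ tend to $\mu$ and $\nu$, with $\|A\|$ and $\frac1N\operatorname{tr}B^2$ bounded, then $N^{-2}\log\int_{U(N)}dO\,e^{N\operatorname{tr}AOBO^\dagger}$ has a limit $I(\mu,\nu)$ [10]. By Cauchy–Schwarz, $I$ is continuous for the quadratic Wasserstein distance.
* For compactly supported $\mu$, the function $\nu\mapsto I(\mu,\nu)+\frac12\Sigma(\nu)$ is concave. This follows from Property 2.2 and the proof of Property 2.5 of [3] (arXiv numbering) when $\Sigma(\mu)$ is finite, and by continuity otherwise.
* The large deviation principle of [11] and Varadhan's lemma give, for each potential $\mathcal V$ used below,
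$$
F_{\mathcal V}(\mu)=\text{const}+\max_\nu\Big[I(\mu,\nu)+\Sigma(\nu)-\int\mathcal V\,d\nu\Big]. \tag{2.1}
$$
Up to a constant, the bracket is minus the rate function of the spectral measure of $B$.

The bracket is strictly concave. Hence the spectral measure of $B$ converges to its unique maximizer, which is even if $\mu$ and $\mathcal V$ are.

Take $A=\operatorname{diag}(a_i)$, and define probability measures $\sigma_i$ by $\int p\,d\sigma_i=\langle p(B)_{ii}\rangle$. Integration by parts gives
$$
\int b\,(V'(b)-a_i)\,d\sigma_i=1,\qquad\text{hence}\qquad\int b^4d\sigma_i\le C(1+|a_i|)^{4/3}. \tag{2.2}
$$
In particular $N^{-1}\partial_{a_i}\log\Xi=\langle B_{ii}\rangle=O((1+|a_i|)^{1/3})$, and the derivative in $t$ is controlled similarly. It follows that $F$ extends to measures with finite second moment, and that $|F(\mu)|\le C(1+\int|a|^{4/3}d\mu)$. It is jointly continuous in $t$ and $\mu$, for weak convergence with bounded second moments.

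Laplace's method therefore applies to (1.1): the planar free energy is $-\min S$ up to a constant, and the spectral measure of $A$ concentrates on the saddle points. Along any convergent sequence of couplings, saddle points have a subsequence converging to a saddle point.

For even $\mu$, let $\rho$ be the law of $y=a^2$, and write $F(\rho)$ for $F(\mu)$. We call a function of $\rho$ *displacement concave* if it is concave in the quantile function $y(p)$, $0<p<1$. An example is
$$
2\Sigma(\mu)=\Sigma(\rho)=2\iint_{p>p'}\log\big(y(p)-y(p')\big)\,dp\,dp'. \tag{2.3}
$$

A *Stieltjes function* has the form $f(s)=c+\int_{[0,\infty)}dm(x)/(x+s)$, with $c\ge0$ and $m\ge0$. Such functions, if bounded at one point, form a normal family whose limits are Stieltjes functions.

A *tangent* at $\rho$ is a primitive $\Phi$ of a Stieltjes function such that $\int\Phi\,d\rho'\le2F(\rho')$ for all $\rho'$, with equality at $\rho$. It is enough to check the inequality for $\rho'$ compactly supported in $(0,\infty)$, as one sees by replacing $y$ with $\min(y,L)+\epsilon$.

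**Lemma 1.** *(a) Symmetrizing $\mu$ does not decrease $F(\mu)$.*

*(b) $F(\rho)$ is displacement concave.*

*(c) Every $\rho$ with finite mean has a tangent $\Phi$, and $\Phi(y)\le C(1+y^{2/3})$. For atomless $\rho$, the function $f_1=\Phi'$ is unique and depends continuously on $(t,\rho)$. For smooth $v$ with compact support in $(0,\infty)$,*
$$
\frac d{d\tau}\,2F\big((\mathrm{id}+\tau v)_*\rho\big)\Big|_{\tau=0}=\int vf_1\,d\rho. \tag{2.4}
$$

*Proof.* The duality [9] reads as follows. Let $G$ and $G'$ be GUE matrices of sizes $N$ and $M$ whose entries have the same variance. For complex matrices $\Lambda=\operatorname{diag}(\lambda_j)$ and $H=\operatorname{diag}(h_l)$,
$$
\Big\langle\prod_{l=1}^M\det(\Lambda+G-h_l)\Big\rangle=\Big\langle\prod_{j=1}^N\det(\lambda_j-H-iG')\Big\rangle .
$$
Consider $\mathcal V(b)=\frac c2b^2-\frac n2\log(b^2+r^2)$, with $c>0$, $r\ge0$ and $n$ even. Take $M=nN$, $\Lambda=A/c$, variance $1/(Nc)$, and $h_l=\pm ir$ equally often. This gives
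$$
\Xi_{\mathcal V}(A)=c^{-N^2/2}e^{N\operatorname{tr}A^2/2c}\Big\langle\prod_j\det(a_j/c-iX)\Big\rangle,\qquad X=G'+\operatorname{diag}(\pm r). \tag{2.5}
$$
Up to constants, this family contains
$$
V_r(b)=\tfrac12(t+r^2)b^2-\tfrac12r^4\log(1+b^2/r^2)
$$
for large even $r$. These potentials increase to $V$ as $r\to\infty$.

(a) The modulus of the product in (2.5) is increasing in each $|a_j|$. The product is non-negative if the spectrum of $A$ is symmetric. Let $N$ be even and $|a_1|\le\dots\le|a_N|$, and let $A'$ have eigenvalues $\pm a_2,\pm a_4,\dots,\pm a_N$. Then $\Xi_{V_r}(A)\le\Xi_{V_r}(A')$. Let $r\to\infty$ and then $N\to\infty$.

(b) By continuity we may take $\rho$ compactly supported in $(0,\infty)$. Put $\pi_\kappa=\frac12(\delta_\kappa+\delta_{-\kappa})$. Varadhan's lemma for the spectral measure $\xi$ of $X$ gives
$$
2F_{\mathcal V}(\rho)=\text{const}+\frac1c\int y\,d\rho+\max_\xi\Big[n\iint\log(y+c^2x^2)\,d\rho\,d\xi-nc\int x^2d\xi+2n^2\Sigma(\xi)+2n^2I(\pi_{cr/n},\xi)\Big]. \tag{2.6}
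$$
The bracket is concave in $\xi$ and invariant under reflection, so we may restrict to even $\xi$. Its first three terms are then jointly concave in the quantile functions of $y$ and $x^2$. A partial maximum of a jointly concave function is concave. Hence $F_{\mathcal V}$ is displacement concave when $r=0$, since the last term is then absent.

Keep $r=0$, put $c=n/\kappa^2$ and let $n\to\infty$. Now $\mathcal V-\min\mathcal V\ge\frac c2(|b|-\kappa)^2$. Compare the maximizer $\nu_n^\mu$ of (2.1) with a uniform measure of width $n^{-1/2}$ at $\kappa$. This gives
$$
\int(|b|-\kappa)^2d\nu^\mu_n=O(n^{-1}\log n).
$$
Being even, $\nu_n^\mu$ tends to $\pi_\kappa$. Moreover
$$
I(\mu,\nu_n^{\delta_0})\le F_{\mathcal V}(\mu)-F_{\mathcal V}(\delta_0)\le I(\mu,\nu_n^\mu).
$$
So $I(\cdot,\pi_\kappa)$ is a limit of displacement concave functions. The last term of (2.6) is therefore displacement concave as well, and so is $F_{\mathcal V}$ for all $r$.

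For $\mathcal V=V_r$, the brackets in (2.1) decrease with $r$ and have compact superlevel sets. Hence $F_{V_r}\to F$, which proves (b).

(c) The upper bound follows from $\Phi(y)\le2F(\delta_y)$. Suppose that $t_k\to t$, that $\rho_k\to\rho$ with means at most $L$, and that $\Phi_k$ are tangents. Jensen's inequality gives $\Phi_k(L)\ge2F(\rho_k)\ge-C$. Hence $\Phi'_k(2L)$ is bounded, and a subsequence converges to some $\Phi$, locally uniformly on $(0,\infty)$.

The tangent inequality passes to the limit. Monotonicity near $0$ and the upper bound at infinity give $\int\Phi\,d\rho\ge\limsup\int\Phi_kd\rho_k=2F(\rho)$. Thus $\Phi$ is a tangent at $\rho$.

If $\rho$ is compactly supported in $(0,\infty)$, freezing the optimal $\xi$ in (2.6) gives a tangent to $F_{V_r}$. The same compactness argument, with $F_{V_r}$ decreasing to $F$, gives a tangent to $F$. General $\rho$ follow by approximation.

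The function of $\tau$ in (2.4) is concave near $0$. It lies above the differentiable function $\int\Phi(y+\tau v)\,d\rho$ and touches it at $\tau=0$, which proves (2.4). This determines $f_1$ $\rho$-almost everywhere, hence everywhere if $\rho$ is atomless. Uniqueness and compactness imply continuity. ∎

We can now establish the three-sheeted structure which corresponds to the conjecture made in section 2 of [1]. For the rest of this section, $\rho$ has compact support and finite $\Sigma$. Put
$$
\Omega(y)=\int\frac{d\rho(y')}{y-y'},\qquad f_0(s)=-\Omega(-s),\qquad E(y)=\frac1y\Big(t-\int\frac{y'f_1(y')\,d\rho(y')}{y-y'}\Big).
$$
The resolvent of $A$ is $\omega(z)=z\Omega(z^2)$.

**Lemma 2.** *There are a Stieltjes function $f_2$ and a bounded real function $k$ such that, for non-real $y$,*
$$
\beta_1=f_1(y)+\Omega(y),\qquad\beta_2=f_2(-y)-f_1(y),\qquad\beta_3=-f_2(-y)
$$
*are the three roots of*
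$$
\beta^3-\Omega\beta^2+E\beta-\frac1y\Big(1+\int\frac{k\,d\rho(y')}{y-y'}\Big)=0. \tag{2.7}
$$
*Moreover $xf_1(x^2)=x^{1/3}+O(1)$ for large $x\in\operatorname{supp}\mu$, uniformly in $\rho$ and locally uniformly in $t$.*

*Proof.* Approximate $\mu$ by symmetric spectra. Let $d\mu(x)\,d\sigma_x(b)$ be a limit point of $\frac1N\sum_i\delta_{a_i}\otimes\sigma_i$. By (2.2), the moments $h_j(x)=\int b^jd\sigma_x$, $j=1,2$, pass to the limit and are bounded. By symmetry $h_2$ is even.

Let $w$ be smooth, odd and zero near $0$. The displacement $a\mapsto a+\tau w(a)$ agrees up to $O(\tau^2)$ with one of those in (2.4), so $F$ is differentiable along it at $\tau=0$. Since $\log\Xi$ is convex in $A$, the finite $N$ derivatives converge to this derivative. Therefore $h_1(x)=xf_1(x^2)$ $\mu$-almost everywhere.

Let $\omega_B$ be the limiting resolvent of $B$, and put $a_\star=V'-\omega_B$. Integrating $\sum_j\partial(\zeta-B)^{-1}_{ij}/\partial B_{ij}$ by parts gives in the limit
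$$
(a_\star(\zeta)-x)\int\frac{d\sigma_x(b)}{\zeta-b}=P_x(\zeta):=\zeta^2+h_1(x)\zeta+h_2(x)+t, \tag{2.8}
$$
for $\mu$-almost every $x$ and all non-real $\zeta$. Consequently, for non-real $z$,
$$
V'(\zeta)-z-\int\frac{P_x(\zeta)\,d\mu(x)}{z-x}=(a_\star(\zeta)-z)\Big(1-\iint\frac{d\mu(x)\,d\sigma_x(b)}{(z-x)(\zeta-b)}\Big). \tag{2.9}
$$
The left side is a cubic in $\zeta$ whose roots sum to $\omega(z)$. With $y=z^2$ and $\zeta=z\beta$ it becomes $z^3$ times (2.7), where $k=t+h_2$. Every non-real solution of $a_\star(\zeta)=z$ is a root.

*The first root.* For $z$ near a large real $x$, Rouché's theorem gives two such solutions $\zeta_\pm(z)$, within distance $1$ of the non-real roots of $V'=x$. This uses only $|\omega_B(\zeta)|\le1/|\operatorname{Im}\zeta|$. By (2.8), $h_1(x)=-\zeta_+(x)-\zeta_-(x)$, which proves the last assertion of the lemma.

Suppose for the moment that $\mu$ charges an interval of such large $x$. The identity theorem then shows that the remaining root is $\omega(z)+zf_1(z^2)$. By continuation, this is a root throughout the first quadrant.

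*The third root.* Let $\mathcal D=\{\operatorname{Im}\zeta<0,\ \operatorname{Im}a_\star(\zeta)>0\}$. On $\mathcal D$ we have $0<\operatorname{Im}a_\star<\operatorname{Im}V'$, and thus $(\operatorname{Im}\zeta)^2>3(\operatorname{Re}\zeta)^2+t$. Hence $\operatorname{Im}a_\star\to0$ at finite boundary points, and $a_\star\sim\zeta^3$ at infinity. So $a_\star$ maps $\mathcal D$ properly to the upper half-plane. Its degree is one, since $a_\star=iL$ has exactly one solution in $\mathcal D$ for large $L$.

The inverse $b_3$ maps the upper half-plane to the lower one, and $b_3(-\bar z)=-\overline{b_3(z)}$. Its Nevanlinna representation is therefore $b_3(z)=-zf_2(-z^2)$, with $f_2$ Stieltjes. This root is not identical to the first: along $\arg z=\pi/4$ we have $\operatorname{Re}b_3\to-\infty$, whereas $\operatorname{Re}(zf_1(z^2))\ge0$. The sum of the roots now gives $\beta_2$.

For general $\rho$, mix in a mass $\epsilon$ spread uniformly on a fixed distant interval, and let $\epsilon\to0$. The functions $f_1$ converge by Lemma 1, and the functions $k$ are uniformly bounded. Along a subsequence the coefficients of (2.7) converge, and so do the functions $f_2$. ∎

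The cuts are located by an elementary observation. Let $d$ map the upper half-plane holomorphically into itself, and suppose that $d^2$ extends analytically across $(0,\infty)$ with real values there. Then $d$ has continuous boundary values on $(0,\infty)$. On each component of $\{d^2>0\}$ it is real and strictly increasing, and it vanishes at any endpoint lying in $(0,\infty)$. Hence there are $0\le s_-\le s_+\le\infty$ such that
$$
d<0\ \text{ on }(0,s_-),\qquad\operatorname{Re}d=0\ \text{ on }(s_-,s_+),\qquad d>0\ \text{ on }(s_+,\infty). \tag{2.10}
$$

This applies to
$$
d_1(s)=(\beta_1-\beta_2)(-s)=2f_1(-s)-f_0(s)-f_2(s),\qquad d_2(s)=(\beta_2-\beta_3)(s)=2f_2(-s)-f_1(s).
$$
Indeed, define
$$
R(s)=\int\frac{sf_1(s)-yf_1(y)}{s-y}\,d\rho(y),
$$
which is analytic off $(-\infty,0]$ and non-negative for $s>0$. The relation $E=\sum_{i<j}\beta_i\beta_j$ gives, with all $f_j$ evaluated at $s$,
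$$
d_1^2=(f_2-f_0)^2-4f_2(f_2-f_0)-4E(-s),\qquad d_2^2=-3f_1^2-4\,\frac{t+R(s)}s. \tag{2.11}
$$
For large real $|y|$, equation (2.7) has two non-real roots, so $s_+=\infty$ in both cases. We denote the two values of $s_-$ by $s_1$ and $s_2$.

**Lemma 3.** *The conditions $s_1>0$ and $s_2>0$ are open in $(t,\rho)$. If $0\notin\operatorname{supp}\rho$, then*
$$
s_1>0\ \Rightarrow\ \int f_1d\rho\ge-t,\qquad s_2>0\ \Rightarrow\ \int f_1d\rho\le-t,\qquad s_1=s_2=0\ \Rightarrow\ t^2<3 .
$$

*Proof.* The integrand of $R$ is bounded uniformly in $y$, so $R$ is continuous in $(t,\rho)$, as are $E$ and $f_0$. By (2.11) the same holds successively for $d_2$, $f_2$ and $d_1$. The squares $d_j^2$ converge locally uniformly near $(0,\infty)$. A negative value of $d_j$ therefore persists under perturbation, which proves openness.

Suppose $0\notin\operatorname{supp}\rho$. As $y\to0$, we have $yE(y)\to t+\int f_1d\rho$, and (2.7) gives $\beta_j=O(|y|^{-1/2})$. Also
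$$
E=-f_1(y)\big(f_1(y)+\Omega(y)\big)+f_1(y)f_2(-y)-f_2(-y)^2 .
$$
If $s_1>0$, the singularity of $f_1$ at $0$ is isolated, hence removable. Letting $y\uparrow0$ shows that $\lim yE\ge0$. If $s_2>0$, then $f_2$ is regular at $0$, and letting $y\downarrow0$ shows that $\lim yE\le0$.

If $s_1=s_2=0$, then $\beta_1$ and $\beta_2$ are exchanged across the whole negative axis, and $\beta_2$ and $\beta_3$ across the whole positive axis. They glue into one function of $w=y^{1/3}$, equal to $\beta_1(w^3)$ for $|\arg w|<\pi/3$. This function vanishes at infinity, has at most a simple pole at $0$, and has only the cut of $\Omega$. Hence
$$
\beta(w)=\frac\kappa w+\int\frac{d\rho(y)}{3y^{2/3}(w-y^{1/3})},
$$
with $\kappa\ge0$ because $f_1\ge0$. On the other hand, (2.7) gives $\beta=w^{-1}-\frac t3w^{-2}+\cdots$ at infinity. Therefore
$$
\int y^{-2/3}d\rho\le3,\qquad\int y^{-1/3}d\rho=-t.
$$
Cauchy–Schwarz, which is strict for atomless $\rho$, gives $t^2<3$. ∎

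## 3. The dilute Potts model for arbitrary Q

By Lemma 1(a) and the strict concavity of $\Sigma$, every saddle point is even. On even measures,
$$
2S=\int\Big(\gamma y+\frac\alpha2y^2\Big)d\rho-\Sigma(\rho)-2QF(\rho),
$$
and each term is convex in the quantile function. By (2.3), the quantile functions of two minimizers can differ only by a constant. If $\alpha>0$, the first term is strictly convex and the saddle point is unique.

From now on $\alpha=0$. Write $\rho_\epsilon$ for the translate of $\rho$ by $\epsilon$. The saddle points form a compact segment of translates, possibly reduced to a point.

Let $\rho$ be a saddle point and $\Phi$ its tangent. Then $\rho$ also minimizes $\int(\gamma y-Q\Phi)\,d\rho'-\Sigma(\rho')$, since this functional lies above $2S$ and touches it at $\rho$. As an equilibrium measure in a field of linear growth, $\rho$ has compact support [12, Theorem I.1.3].

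Stationarity under the vector field $y'\mapsto y'/(y-y')$, for $y<0$, gives after analytic continuation
$$
\Omega^2-(\gamma-Qf_1)\Omega+\frac{\gamma-QR}y=0,\qquad\text{that is,}\qquad QE=\Omega^2-\gamma\Omega+\frac{\gamma+Qt}y. \tag{3.1}
$$
Thus (2.10) also applies to
$$
d_0(s)=2f_0(-s)-Qf_1(s)+\gamma,\qquad d_0^2=(\gamma-Qf_1)^2-4\,\frac{\gamma-QR}s. \tag{3.2}
$$
The support of $\rho$ is therefore an interval $[s_0,s_\infty]$. As in Lemma 3, the condition $s_0>0$ is open among saddle points. We have obtained
$$
\begin{aligned}
2\operatorname{Re}f_0(-s)&=Qf_1(s)-\gamma,&&s_0<s<s_\infty,\\
2\operatorname{Re}f_1(-s)&=f_0(s)+f_2(s),&&s>s_1,\\
2\operatorname{Re}f_2(-s)&=f_1(s),&&s>s_2 .
\end{aligned} \tag{3.3}
$$
Finally, whenever $\rho_\epsilon$ is supported in $(0,\infty)$, (2.4) gives
$$
\frac d{d\epsilon}2S(\rho_\epsilon)=\gamma-Q\int f_1^{\epsilon}\,d\rho_\epsilon. \tag{3.4}
$$
Here and below, the superscript $\epsilon$ marks quantities attached to $\rho_\epsilon$.

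**Lemma 4.** *If the saddle point is not unique, then $\gamma+Qt=0$ and $Q>3$, and every saddle point satisfies*
$$
s_1>0\qquad\text{or}\qquad\min(s_0,s_2)>0. \tag{3.5}
$$
*Conversely, if $\gamma+Qt=0$ and some saddle point satisfies (3.5), then it is not unique.*

*Proof.* Let the saddle points be $\rho_\epsilon$, $0\le\epsilon\le\ell$, with $\ell>0$. The first line of (3.3) gives $f_1^\epsilon(y)=f_1^0(y-\epsilon)$ on an interval, hence everywhere. Thus $\beta_1$ is translated along with $\rho$. So is $\beta_2$, which is its continuation across the far negative axis, and so are $\beta_3$ and $E$.

Since $f_1^\ell$ and $f_2^0$ are analytic on the positive axis, we get $s_1^\epsilon\ge\ell-\epsilon$ and $s_2^\epsilon\ge\epsilon$. Clearly $s_0^\epsilon\ge\epsilon$, and (3.5) follows.

For $\epsilon>0$, both $E^\epsilon(y)=E^0(y-\epsilon)$ and $\Omega^\epsilon(y)$ are regular at $y=0$. By (3.1), this forces $\gamma+Qt=0$.

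Now consider $\rho_0$ at the point $y=-s_1^0<0$. There $\beta_1=\beta_2$ and $\beta_3$ is real, so all three roots are real and $\Omega^2\ge3E$. But $\Omega<0$ at this point, so (3.1) gives $QE>\Omega^2$. Hence $Q>3$.

For the converse, let $\gamma=-Qt$. If $s_1>0$, Lemma 3 shows that (3.4) is non-positive for small $\epsilon>0$. If $s_0,s_2>0$, it shows that (3.4) is non-negative for small $\epsilon<0$. In either case a translate of $\rho$ is also a minimizer. ∎

This completes the proof of part (i). We now restrict to the line $t=-\gamma/Q$.

**Lemma 5.** *If the saddle point is unique for every $\gamma\in(0,\sqrt3\,Q]$, then $s_0=s_1=s_2=0$ for some $\gamma$ in this interval.*

*Proof.* We first show that $s_0>0$ for small $\gamma$. On the support, $\Omega$ and $\bar\Omega$ are the two roots of the first equation in (3.1). Therefore $|\omega|^2=\gamma-QR\le\gamma$. It follows that $\mu$ has density at most $\sqrt\gamma/\pi$, and that
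$$
|\gamma x-Qxf_1(x^2)|\le2\sqrt\gamma\qquad\text{for }0<x\in\operatorname{supp}\mu.
$$
If $s_0=0$, the support is a symmetric interval of length at least $\pi/\sqrt\gamma$. For small $\gamma$ it contains any fixed large $x$, and $xf_1(x^2)\ge1$ there by Lemma 2. This contradicts the displayed inequality.

Under the hypothesis of the lemma, the saddle point is continuous in $\gamma$. By Lemma 4, $s_1=0$ throughout, and the open sets $\{s_0>0\}$ and $\{s_2>0\}$ are disjoint. The first contains all small $\gamma$. By Lemma 3 it does not contain $\sqrt3\,Q$, where $t^2=3$. The two sets therefore cannot cover the connected interval $(0,\sqrt3\,Q]$. ∎

When $s_0=s_1=s_2=0$, the three equations (3.3) hold together on $(0,s_\infty)$. They can then be diagonalized, as for the height models of [13]. Put $\lambda=\sqrt{Q+1}$ and
$$
g_\pm=f_0\pm\lambda f_1+f_2,\qquad g_0=f_0-Qf_2 .
$$
The functions $g_+,g_-,g_0$ satisfy
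$$
g(se^{i\pi})+g(se^{-i\pi})=\Lambda g(s)-\gamma,\qquad0<s<s_\infty, \tag{3.6}
$$
with $\Lambda=\lambda,-\lambda,0$ respectively. The value $Q=3$ corresponds to $\lambda=2$.

## 4. Q ≤ 3 Potts models

By part (i) and Lemma 5, there is a value $\gamma\in(0,\sqrt3\,Q]$ at which (3.6) holds.

Near $0$, each $f_j$ is $O(1/|s|)$ up to the cut. For $\operatorname{Re}s\ge0$ this follows from the Stieltjes representation, and for $\operatorname{Re}s<0$ from (2.11) and (3.2). Equation (3.6) continues $g$ to the universal cover of a punctured disk, with the same bound on every sector.

Suppose $\Lambda=2\cos\pi\theta$ with $0<\theta<1$. Decomposing $g$ into eigenfunctions of $s\mapsto se^{i\pi}$ gives
$$
g(s)=-\frac\gamma{2-\Lambda}+s^{-\theta}u(s^2)+s^\theta v(s^2). \tag{4.1}
$$
The growth bound makes $u$ and $v$ holomorphic at $0$.

Let $Q<3$, so that $\lambda=2\cos\pi\theta$ with $0<\theta<\frac13$. The function $g_+$ is positive for $s>0$, while the constant in (4.1) is negative. Hence $u(0)>0$ for $g_+$.

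The singular exponents allowed for $g_-$ and $g_0$ are $1-\theta$ and $\frac12$, both larger than $\theta$. But $|g_-|$ and $|g_0|$ are at most $Cg_+$ on the positive axis. Their singular terms must therefore vanish, so both functions are bounded up to the cut. We conclude that
$$
f_0=\frac{Q(g_++g_-)+2g_0}{2(Q+1)}=\frac Q{2(Q+1)}\,g_++O(1). \tag{4.2}
$$
The density of $\rho$ is thus asymptotic to a positive multiple of $y^{-\theta}$. That of $\mu$ is asymptotic to a positive multiple of $|a|^\delta$, with $\delta=1-2\theta$. The relation $Q+1=4\cos^2\pi\theta$ becomes $Q=1-2\cos\pi\delta$.

For $Q=3$ the eigenvalues $\Lambda=\pm2$ produce logarithms:
$$
g_+=\frac\gamma{2\pi^2}\log^2s+u(s^2)+v(s^2)\log s,\qquad g_-=-\frac\gamma4+\frac{\tilde u(s^2)+\tilde v(s^2)\log s}s,
$$
with $u,v,\tilde u,\tilde v$ holomorphic. Domination by $g_+$ again makes $g_-$ and $g_0$ bounded. By (4.2), the density of $\mu$ is asymptotic to $\frac{3\gamma}{4\pi^2}|a|\log(1/|a|)$. This proves part (ii).

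## 5. Q > 3 Potts models

For $\lambda>2$, equation (3.6) is incompatible with positivity.

**Lemma 6.** *Let $g$ be a non-constant Stieltjes function with continuous boundary values on $(-s_\infty,0)$. It cannot satisfy*
$$
2\operatorname{Re}g(-s)=\Lambda g(s)+q(s),\qquad0<s<s_\infty,
$$
*with $\Lambda>2$ and $q$ non-increasing.*

*Proof.* Let $m$ be the measure of $g$, and put
$$
T(s)=-\int_0^\pi\operatorname{Im}g(se^{i\vartheta})\,d\vartheta>0 .
$$
Cauchy's theorem for $g(s)\,ds/s$ on half-annuli gives
$$
2sT'(s)=2\operatorname{Re}g(-s)-2g(s)=(\Lambda-2)g(s)+q(s).
$$
The right side is non-increasing in $s$. If it were positive somewhere, $T$ would tend to $-\infty$ as $s\to0$. It is therefore non-positive.

It follows that $T$ is non-increasing, so $\int_0T\,ds/s=\infty$. It also follows that $g$ is bounded as $s\downarrow0$, so $\int dm/x<\infty$. But then
$$
\int_0^\infty T(s)\,\frac{ds}s=\int\frac{dm(x)}x\int_0^\infty\log\Big|\frac{x+s}{x-s}\Big|\,\frac{ds}s=\frac{\pi^2}2\int\frac{dm(x)}x<\infty,
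$$
a contradiction. ∎

Let $Q>3$. Lemma 6, applied to $g_+$, excludes $s_0=s_1=s_2=0$. By Lemma 5, the saddle point is not unique for some $\gamma\le\sqrt3\,Q$.

The set of such $\gamma$ on the whole line is open. Indeed, at one of them every saddle point satisfies the open condition (3.5). By compactness so do the saddle points at nearby values of $\gamma$, and the converse in Lemma 4 applies.

Now let $Q>4$ and $\gamma\ge\sqrt3\,Q$, and suppose that the saddle point is unique. Lemma 4 gives $s_1=0$. If $s_0>0$, it also gives $s_2=0$, which contradicts Lemma 3 because $t^2\ge3$. Hence $s_0=s_1=0$. The first two lines of (3.3) then show that $g=f_0+\sqrt Q\,f_1$ satisfies
$$
2\operatorname{Re}g(-s)=\sqrt Q\,g(s)+\sqrt Q\,f_2(s)-\gamma,\qquad0<s<s_\infty.
$$
This contradicts Lemma 6, since $\sqrt Q>2$ and $f_2$ is decreasing.

Finally, wherever uniqueness fails, section 3 shows that the saddle points form a segment $\rho_\epsilon$, $0\le\epsilon\le\ell$. At fixed $t$, $\min S$ is a concave function of $\gamma$. Each $\rho_\epsilon$ provides a supporting line of slope $\frac12\int y\,d\rho_\epsilon$, and these slopes fill an interval of length $\ell/2$. The free energy is therefore not differentiable in $\gamma$. This proves part (iii).

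## 6. Conclusion

In the convergent model with even quartic potentials, the saddle point is unique for all couplings exactly when $Q\le3$. The value $Q=3$ plays the role that $Q=4$ has for the cubic model of [1]: the critical point acquires a logarithm there. Beyond it, a first order transition occurs on the line $\gamma+Qt=0$, with a whole segment of coexisting saddle points. Any dilution $\alpha>0$ restores uniqueness.

These results concern the convergent integral, and the transition takes place at $t<0$. They do not contradict the solution of the cubic model, which is defined by its expansion in planar diagrams.

We have not determined whether the coexistence set is an interval, nor whether it is bounded for $3<Q\le4$. It would also be interesting to find which distribution on the segment is selected by the subleading orders in $N$.
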